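\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\Avg}{Avg}

\title{Random Maxout Features with Shared Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $m$ random maxout features, each the maximum of $q$ projections taken from one shared bank of $p$ Gaussian projections. We determine what ridge regression learns with these features from $N$ examples on the sphere in dimension $d$. For affine units it learns the polynomial part of the target up to degree
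\[
\min\{\,q\lfloor\log_d p\rfloor,\ \lfloor\log_d m\rfloor,\ \lfloor\log_d N\rfloor\,\},
\]
and nothing else. Degree $k$ therefore costs $d^{\lceil k/q\rceil}$ projections, where independent random features need $d^k$, with no loss in the order of the number of features or examples. This cost is optimal among all sums of units that read $q$ projections, even with trained projections, arbitrary units and unlimited width. We also find the exact law for units without offsets, which can skip degrees, and the limiting risk when $p$ is proportional to $d$.
\end{abstract}

\section{Introduction}
Random features \cite{RR} replace a kernel machine by a linear model on a random non-linear map. Such a model uses three resources: training examples, features, and the random projections from which the features are computed. The last two are usually identified, because every feature has its own projection. The projections then dominate the cost of storing and evaluating the model by a factor equal to the input dimension.

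\medskip\noindent\textbf{The Degree Barrier.} For independent features $\sigma(\ip{w}{x})$ and data on the sphere, the effect of these resources is well understood. Ridge regression with $m$ features and $N$ examples learns the polynomial part of the target of degree $\min\{\lfloor\log_d m\rfloor,\lfloor\log_d N\rfloor\}$ \cite{GMMM,MMM,HLM}. In particular, with $d\ll p\ll d^2$ projections such features learn only affine functions.

\medskip\noindent\textbf{Pooling and Sharing.} Mroueh, Rennie and Goel \cite{MRG} introduced random maxout features, in which each feature is the maximum of a pool of $q$ projections. Their theory concerns independent pools. Their last experiment, which they call preliminary, draws the pools from a common bank. There $400{,}000$ features built from $15{,}000$ projections come close to $300{,}000$ features built from $300{,}000$ projections. Since the features are now dependent, the results above do not apply. This raises the question of how many projections are really needed, and how that number depends on the pool size.

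\medskip\noindent\textbf{Contributions.} We show that the pool size divides the exponent.
\begin{enumerate}
\item Degree $k$ is learned once $p$ exceeds $d^{\lceil k/q\rceil}$ and $m,N$ exceed $d^k$, and is not learned if any one of them falls short (Theorem \ref{thm:learn}). For instance, with $q=4$, a bank of $O(d)$ projections learns every quartic to any fixed accuracy, where independent features need order $d^4$. Without offsets, $q$ must be replaced by $q-1$ for the degrees of opposite parity to $q$. The underlying approximation bound holds for every input distribution (Theorem \ref{thm:approx}).
\item Neither training the projections nor replacing the maximum by other functions reduces the order $d^{\lceil k/q\rceil}$ for typical targets (Theorem \ref{thm:trained}).
\item When $p/d\to\gamma$, the risk on a target of degree $k\le q$ has an explicit limit, governed by a $k$-fold product of Marchenko--Pastur laws (Theorem \ref{thm:curve}).
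\end{enumerate}
Section \ref{sec:map} defines the feature map and gives the approximation bound. Section \ref{sec:learn} contains the results on learning, Section \ref{sec:related} discusses earlier work, and Section \ref{sec:exp} returns to the experiment of \cite{MRG}. The proofs are in the appendices.

\section{Random Maxout Features with Shared Projections}\label{sec:map}
Throughout, $q\ge2$ and $\tau\ge0$ are fixed, $d\ge3$, and $p\ge q$. The letters $C,c$ denote positive constants that depend only on $q$, $\tau$, the pooling function and the degrees named in the statement.

\begin{definition}[Shared Random Maxout Features]
The \emph{bank} consists of independent $w_i\sim\mathcal N(0,I_d)$ and $b_i\sim\mathcal N(0,\tau^2)$, $i=1,\dots,p$. Put $z_i(x)=\ip{w_i}{x}+b_i$. The \emph{pools} $I_1,\dots,I_m$ are uniform $q$-tuples of distinct elements of $[p]$, independent of each other and of the bank. For $x\in\Sph$ let
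\[
h_I(x)=\psi\big(z_{I(1)}(x),\dots,z_{I(q)}(x)\big),\qquad
\Phi(x)=m^{-1/2}\big(h_{I_1}(x),\dots,h_{I_m}(x)\big).
\]
Unless stated otherwise, $\psi=\max$.
\end{definition}

The case $\tau>0$ gives the affine units of maxout networks \cite{Maxout}, and $\tau=0$ gives the units of \cite{MRG}. Evaluating $\Phi(x)$ takes $O(pd+qm)$ operations.

\begin{definition}[Projection Exponent]
Let $q_k$ be the element of $\{q-1,q\}$ with the same parity as $k$. Set
\[
\ell(k)=\lceil k/q\rceil\quad\text{if }\tau>0,\qquad
\ell(k)=\lceil k/q_k\rceil\quad\text{if }\tau=0,
\]
except that $\ell(k)=\infty$ if $\tau=0$, $q=2$ and $k\ge3$ is odd.
\end{definition}

\begin{theorem}[Approximation with Shared Projections]\label{thm:approx}
Let $\mu$ be any probability measure on $\Sph$, and let $f$ be a homogeneous polynomial of degree $k$ with $\ell=\ell(k)<\infty$. Put $s_j=\int\|\nabla^jf\|_F^2\,d\mu$. There is a vector $\alpha\in\R^m$, depending on the bank and the pools, such that $\E\ip{\alpha}{\Phi(x)}=f(x)$ on $\Sph$, $\E\|\alpha\|^2\le Cs_k$, and
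\[
\E\|\ip{\alpha}{\Phi}-f\|_{L^2(\mu)}^2\le C\Big(\sum_{j=1}^q\frac{s_{\min(j\ell,k)}}{p^j}+\frac{s_k}{m}\Big).
\]
\end{theorem}
\noindent The proof is in Appendix \ref{app:approx}.

\subsection{Discussion of the Approximation Bound}
Let $\mu$ be uniform, and write $\|\cdot\|$ for the norm of $L^2(\mu)$. A harmonic homogeneous polynomial of degree $k$ satisfies $\int\|\nabla f\|^2d\mu=k(d+2k-2)\|f\|^2$, and its partial derivatives are harmonic. Hence $s_j\le Cd^j\|f\|^2$, and for $p\ge d^{\ell(k)}$ the theorem gives
\begin{equation}\label{eq:harm}
\E\|\ip{\alpha}{\Phi}-f\|^2\le C\Big(\frac{d^{\ell(k)}}{p}+\frac{d^k}{m}\Big)\|f\|^2,\qquad
\E\|\alpha\|^2\le Cd^k\|f\|^2 .
\end{equation}

The saving comes from splitting the degree $k$ among the members of a pool. The resulting model is a U-statistic of order $q$ in the bank. Its fluctuations involving $j$ projections see only $j\ell$ of the $k$ degrees, and they are averaged over order $p^j$ terms. The largest variance, of order $d^k$, is thus divided by a power of $p$.

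\begin{remark}[Other Pooling Functions]\label{rem:other}
When $\tau>0$, the proofs of Theorems \ref{thm:approx} and \ref{thm:learn} apply to every Lipschitz $\psi$ none of whose distributional derivatives $\partial^a\psi$ vanishes identically. An example is $\psi(z)=(z_1+\dots+z_q)_+$, a ReLU layer of fan-in $q$.
\end{remark}

\section{Learning with Shared Projections}\label{sec:learn}
From now on $x_1,\dots,x_N$ are independent and uniform on $\Sph$. The label $y_n$ is $f(x_n)$ plus independent, identically distributed, centered noise of variance $\sigma^2$, where $f\in L^2(\Sph)$ is arbitrary. The estimator is $\hat f=\ip{\hat\alpha}{\Phi}$, where
\[
\hat\alpha=\arg\min_{\alpha\in\R^m}\ \sum_{n=1}^N\big(y_n-\ip{\alpha}{\Phi(x_n)}\big)^2+\lambda\|\alpha\|^2 .
\]
Let $\HH_k$ be the space of spherical harmonics of degree $k$, let $P_k$ be the orthogonal projection onto it, and let $D_k$ be its dimension. The sequence $D_k$ is non-decreasing, and $D_k\sim d^k/k!$ for fixed $k$. For a set $\KK$ of degrees put $P_\KK=\sum_{k\in\KK}P_k$.

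\begin{theorem}[Learning with Shared Projections]\label{thm:learn}\leavevmode
\begin{enumerate}
\item[(i)] Let $p\ge d$, $m\ge d\log d$ and $1\le\lambda\le N$. For a finite non-empty set $\KK$ of degrees, define
\[
\eps_+=\frac1\lambda+\max_{k\in\KK}\Big(\frac{d^{\ell(k)}}p+\frac{d^k}m+\frac{\lambda d^k}N\Big),\qquad
\eps_-=\sup_{k\notin\KK}\ \min\Big\{\frac p{d^{\ell(k)}},\frac m{d^k},\frac N{d^k}\Big\}.
\]
Then
\[
\E\|\hat f-P_\KK f\|^2\le C(\eps_++\eps_-)(\|f\|^2+\sigma^2).
\]
\item[(ii)] For every $k\ge1$ and every $f\in\HH_k$ of norm one,
\[
\E\min_{\alpha}\|\ip\alpha\Phi-f\|^2\ge1-C\min\{p/d^{\ell(k)},\,m/d^k\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:learn}. The term $\eps_+$ is small when all three resources suffice for every degree in $\KK$. The term $\eps_-$ is small when every other degree lacks at least one of them. The thresholds in $p$ are therefore sharp up to constant factors. Since $\lceil k/q\rceil\le\ell$ is equivalent to $k\le q\ell$, we obtain the law stated in the abstract.

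\begin{corollary}[The Degree Learned]
Let $\tau>0$, $\lambda=\log d$, and $p\asymp d^{\beta_1}$, $m\asymp d^{\beta_2}$, $N\asymp d^{\beta_3}$ with non-integer exponents larger than one. Let $K=\min\{q\lfloor\beta_1\rfloor,\lfloor\beta_2\rfloor,\lfloor\beta_3\rfloor\}$. Then, uniformly in $f$ as $d\to\infty$,
\[
\E\|\hat f-P_{\{0,\dots,K\}}f\|^2=o(\|f\|^2+\sigma^2).
\]
\end{corollary}

For $\tau=0$ the same conclusion holds when $\beta_1<2$. For larger banks the learned degrees need not form an interval. If $q=4$, $2<\beta_1<3$ and $\beta_2,\beta_3>8$, they are exactly $0,1,\dots,6$ and $8$. Adding offsets restores degree $7$.

One might expect to do better by training the bank, or by designing the units. For $W=(w_1,\dots,w_p)$, let $\mathcal F_q(W)$ be the closed linear span of all functions in $L^2(\Sph)$ that depend on at most $q$ of the projections $\ip{w_i}{x}$.

\begin{theorem}[Training Does Not Save Projections]\label{thm:trained}
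Let $k\ge2$ and $\eta=p/d^{\lceil k/q\rceil}\le1/2$. Let $f\in\HH_k$ have independent uniform coefficients $\pm D_k^{-1/2}$ in an orthonormal basis. With probability at least $1-2e^{-pd}$,
\[
\inf_{W}\ \inf_{h\in\mathcal F_q(W)}\|f-h\|^2\ge1-C\eta\log(1/\eta).
\]
\end{theorem}

The proof is in Appendix \ref{app:trained}. Together with \eqref{eq:harm}, it shows that untrained affine maxout features use the optimal number of projections, up to a constant factor, among all models of this form.

Our last result describes the transition at $p\asymp d$. Let $g$ and $G$ be the standard Gaussian density and distribution function. For $1\le k\le q$ put $B=(\int g^kG^{q-k})^2$ and
\[
Q(\xi)=\iint\big(G(u)G(v)\big)^{q-k}\prod_{i=1}^k\Big(G(u\wedge v)-G(u)G(v)+(\xi_i-1)g(u)g(v)\Big)\,du\,dv .
\]
Let $\mathrm{MP}_\gamma$ be the Marchenko--Pastur law, that is, the limiting spectral distribution of the $p\times p$ matrix $(\ip{w_i}{w_j}/d)$ when $p/d\to\gamma$.

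\begin{theorem}[Exact Risk with a Bank of Linear Size]\label{thm:curve}
Let $\tau=0$ and $1\le k\le q$. Let $f\in\HH_k$ have norm one, and fix $\sigma$. Suppose that $d\to\infty$ with $m\ge d\log d$ and
\[
p/d\to\gamma\in(0,\infty),\qquad m/d^k\to\infty,\qquad\lambda\to\infty,\qquad N/(\lambda d^k)\to\theta\in(0,\infty).
\]
Put $\kappa=\theta\gamma^{-k}q!/(q-k)!$, and let $\xi_1,\dots,\xi_k$ be independent with law $\mathrm{MP}_\gamma$. Then
\[
\E\|\hat f-f\|^2\longrightarrow1-\gamma^k\,\E\left[\frac{B\,\xi_1\cdots\xi_k}{Q(\xi)}\left(1-\frac1{(1+\kappa Q(\xi))^2}\right)\right].
\]
\end{theorem}

The proof is in Appendix \ref{app:curve}. The relevant eigenfunctions of the feature covariance are, asymptotically, indexed by $k$ eigenvectors of the Gram matrix of the bank. The first factor in the expectation is the share of such an eigenfunction that has degree $k$. The second accounts for shrinkage by the ridge penalty.

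\begin{remark}
The pool size and the degrees are fixed, and Theorems \ref{thm:learn}--\ref{thm:curve} assume uniform inputs. For the error to vanish, $\lambda$ must tend to infinity, although it may do so arbitrarily slowly. We do not treat the interpolating estimator.
\end{remark}

\section{Related Work}\label{sec:related}
\textbf{Random Features in High Dimension.} The closest results are those of Ghorbani, Mei, Misiakiewicz and Montanari \cite{GMMM,MMM}, and the exact asymptotics of Hu, Lu and Misiakiewicz \cite{HLM}. They assume independent features, and they allow smaller regularization than we do. Their degree law is formally the case $q=1$ of ours. Deep and structured random features have been analyzed when all sizes are proportional \cite{SDCL}, whereas here $m$ and $N$ may be any powers of $p$.

\medskip\noindent\textbf{Maxout and Recycled Randomness.} The shared bank was proposed in \cite{MRG}. We do not use the kernel formula in Theorem 1 of that paper. It gives zero at orthogonal unit vectors, where the two maxima are independent and the kernel equals the square of their positive mean. Fastfood \cite{Fastfood} and related constructions \cite{CS} recycle randomness through structured matrices in order to approximate kernel values, and products of independent projections approximate polynomial kernels \cite{KK}. Our results concern the span of a given dependent feature map, and come with matching lower bounds.

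\medskip\noindent\textbf{Units of Small Fan-in.} Random units that read $q$ input coordinates yield additive models of order $q$ \cite{Harris}. Expansion layers of small fan-in are also a standard model of the cerebellum \cite{LK,Xie}. Remark \ref{rem:other} identifies the degree that such a layer learns when its inputs are random projections.

\medskip\noindent\textbf{Techniques.} Representing a polynomial as a weighted mean of random features is standard; see for example \cite{YS}. We combine it with Hoeffding's decomposition \cite{Hoeffding} and a leave-one-out argument in the style of Zhang \cite{Zhang}. Counting sign patterns to obtain lower bounds for ridge functions goes back to Maiorov \cite{Maiorov}, and was extended to multivariate ridge functions in \cite{GSSV}. Those bounds count units, whose number is unlimited in Theorem \ref{thm:trained}. Lemma \ref{lem:sturm} uses the classical monotonicity of sign changes in tridiagonal differential systems \cite{Smillie}.

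\section{The TIMIT Experiment Revisited}\label{sec:exp}
Table 3 of \cite{MRG} has $d=440$ and $q=4$. With $p=15{,}000$ fixed, the phone error rate falls from $23.1\%$ to $22.7\%$ and then $22.4\%$ as $m$ grows from $15{,}000$ to $60{,}000$ and then $400{,}000$. With $m=60{,}000$ fixed, quadrupling the bank gives $22.8\%$, which is no improvement.

Speech data are not uniform on a sphere, so the comparison can only be qualitative, but this is the pattern that Theorem \ref{thm:learn} suggests. A bank of about $34d$ projections is above the scale needed for all degrees up to four. The number of features never exceeds about $2d^2$, and is the scarcer resource.

\appendix
\section{Proof of Theorem \ref{thm:approx}}\label{app:approx}
Let $\He_n$ be the monic Hermite polynomials, and let $Z\sim\mathcal N(0,I_q)$. For a multi-index $a\in\{0,1,\dots\}^q$ and $b\in\R^q$ put
\[
c_a(b)=\E\Big[\psi(Z+b)\prod_i\He_{a_i}(Z_i)\Big]=\partial^a\Psi(b),\qquad\Psi(b)=\E\,\psi(Z+b).
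\]
Call $a$ \emph{active} if $\E\,c_a(b)^2>0$ for $b\sim\mathcal N(0,\tau^2I_q)$. We need an active multi-index of total degree $k$ with small entries. When $\tau=0$ this rests on the following lemma. Write $e_n(u)=u^ne^{-u^2/2}$.

\begin{lemma}\label{lem:sturm}
Let $n$ be odd, $j\ge2$, and $Y_r=e_n^{*r}*e_{n-1}^{*(j-r)}$ for $0\le r\le j$. Then $Y_r(0)\ne0$ for every even $r$.
\end{lemma}
\begin{proof}
Each $Y_r$ is a non-zero polynomial times a Gaussian and has the parity of $r$. Moreover $Y_0>0$ everywhere. It suffices to show that two consecutive $Y_r$ never vanish at the same point.

Multiplication by $u$ obeys the Leibniz rule for convolution. Since $ue_{n-1}=e_n$ and $ue_n=ne_{n-1}-e_n'$,
\begin{equation}\label{eq:ode}
rY_r'+uY_r=rnY_{r-1}+(j-r)Y_{r+1},\qquad1\le r\le j,
\end{equation}
where the last term is absent for $r=j$. Let $S(u)$ be the number of sign changes in $(Y_0(u),\dots,Y_j(u))$, defined outside the finitely many zeros.

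Fix $u_0$. Suppose that $Y_r(u_0)=0$, and let $\delta$ be the distance from $r$ to the nearest index $\nu$ with $Y_\nu(u_0)\ne0$. Differentiating \eqref{eq:ode} repeatedly shows that $Y_r$ vanishes at $u_0$ to order at least $\delta$. It also shows that $Y_r^{(\delta)}(u_0)$ is a combination, with positive coefficients, of the values $Y_\nu(u_0)$ at the one or two nearest such indices.

Consider a maximal run of $L$ indices at which $Y_r(u_0)=0$, together with its non-vanishing neighbors. If the run ends at $j$, it carries $L$ sign changes just before $u_0$ and none just after. Otherwise it has two neighbors. Just after $u_0$ it then carries the least number of changes compatible with their signs, which is zero or one. Just before $u_0$ the signs alternate inward from both neighbors, giving at least $2\lfloor L/2\rfloor$ changes. Thus $S$ is non-increasing, each zero of $Y_j$ lowers it by at least one, and a common zero of two consecutive $Y_r$ lowers it by at least one more.

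The Fourier transform of $Y_j=e_n^{*j}$ vanishes to order at least $j$ at the origin, because $e_n$ is odd. So $Y_j$ is orthogonal to all polynomials of degree less than $j$, and has at least $j$ distinct real zeros. Since $0\le S\le j$, no further decrease is possible.
\end{proof}

\begin{lemma}\label{lem:active}
If $\ell(k)<\infty$, there is an active $a$ with $|a|=k$ and $\max_ia_i\le\ell(k)$.
\end{lemma}
\begin{proof}
We use the identity $\max_iz_i=\int(\mathbf 1\{u\ge0\}-\prod_i\mathbf 1\{z_i\le u\})\,du$.

Let $\tau>0$. By continuity, $a$ is active unless $\partial^a\Psi\equiv0$. (Gaussian convolution is injective on tempered distributions, which gives Remark \ref{rem:other}.) For the maximum,
\[
\partial_1\cdots\partial_q\Psi(b)=\pm\int\prod_ig(u-b_i)\,du=\pm c\,\E\,e^{\mathrm i\ip\zeta b},
\]
where $\zeta$ is a standard Gaussian vector in the hyperplane $\sum_i\zeta_i=0$. If $\partial^a\Psi\equiv0$, then $\E[\zeta^ae^{\mathrm i\ip\zeta b}]\equiv0$. This is impossible, as $\zeta^a\ne0$ almost surely. So every $a$ is active, and we split $k$ evenly.

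Let $\tau=0$, and write $c_a=c_a(0)$. Clearly $c_0>0$. For $n\ge1$ we have $\E[\mathbf 1\{Z_1\le u\}\He_n(Z_1)]=-\He_{n-1}(u)g(u)$. If exactly the first $j\ge1$ entries of $a$ are positive, it follows that
\begin{equation}\label{eq:coef}
c_a=(-1)^{j+1}\int G(u)^{q-j}\prod_{i=1}^j\big(\He_{a_i-1}(u)g(u)\big)\,du .
\end{equation}
For $1\le k\le q$ take $k$ entries equal to one. The integrand is then positive.

For $k>q$ take $j=q_k\ge2$ and $\ell=\ell(k)$. When $|a|=k$, the product in \eqref{eq:coef} is an even function. If the factor $G$ is present, it can therefore be replaced by $1/2$. Taking Fourier transforms shows that $c_a$ is a non-zero multiple of $(e_{a_1-1}*\dots*e_{a_j-1})(0)$. If $\ell$ is odd, choose odd $a_1,\dots,a_j\le\ell$ with sum $k$, which makes the convolution positive. If $\ell$ is even, choose $a_i\in\{\ell-1,\ell\}$ with sum $k$. The number of entries equal to $\ell$ is $k-j(\ell-1)$, which is even, and Lemma \ref{lem:sturm} applies with $n=\ell-1$.
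\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Write $f(x)=\ip T{x^{\otimes k}}$ with $T$ symmetric. Let $T_j(x)$ be the tensor of order $j$ obtained by contracting $T$ with $x^{\otimes(k-j)}$. It is a constant multiple of $\nabla^jf(x)$, and for unit $x$ its norm is non-decreasing in $j$.

Let $H_n(w)$ be the Hermite tensor of order $n$. For a standard Gaussian vector $w$, a unit vector $x$, a function $r$ of polynomial growth and a symmetric tensor $T'$,
\begin{equation}\label{eq:herm}
\E[H_n(w)\,r(\ip wx)]=x^{\otimes n}\,\E[\He_n(Z_1)r(Z_1)],\qquad\E\ip{T'}{H_n(w)}^2=n!\,\|T'\|_F^2 .
\end{equation}
Take $a$ from Lemma \ref{lem:active}. With $\omega_i=(w_i,b_i)$, $\omega=(\omega_1,\dots,\omega_q)$ and $b=(b_1,\dots,b_q)$, define
\[
A(\omega)=\frac{c_a(b)}{\E\,c_a(b)^2}\,\big\langle T,H_{a_1}(w_1)\otimes\dots\otimes H_{a_q}(w_q)\big\rangle,\qquad
U_x(\omega)=A(\omega)\,\psi(z_1(x),\dots,z_q(x)).
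\]
Set $\alpha_s=m^{-1/2}A(\omega_{I_s})$. Then $\E\|\alpha\|^2=\E A^2\le Cs_k$ and $\ip\alpha{\Phi(x)}=m^{-1}\sum_sU_x(\omega_{I_s})$.

\medskip\noindent\textbf{Conditional means.} For $J\subseteq[q]$ let $a(J)=\sum_{i\in J}a_i$. Integrating out the $w_i$ with $i\notin J$ by \eqref{eq:herm} gives
\[
\E[U_x\mid b,w_J]=\Big\langle T_{a(J)}(x),\bigotimes_{i\in J}H_{a_i}(w_i)\Big\rangle\cdot
\frac{c_a(b)}{\E\,c_a(b)^2}\,\E\Big[\psi(z(x))\prod_{i\notin J}\He_{a_i}(\ip{w_i}x)\ \Big|\ b,w_J\Big].
\]
Taking $J=\emptyset$ and averaging over $b$ gives $\E U_x=f(x)$. For general $J$, the first factor is a Gaussian polynomial of degree at most $k$. By hypercontractivity \cite{Janson} and \eqref{eq:herm}, its $L^4$ norm is at most $C\|T_{a(J)}(x)\|_F$. The remaining factor has a finite fourth moment, and its law does not depend on $x$ or $d$. The Cauchy--Schwarz and Jensen inequalities give
\[
v_J(x):=\E\big(\E[U_x\mid\omega_J]\big)^2\le C\|T_{a(J)}(x)\|_F^2 .
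\]

\noindent\textbf{Averaging over the bank.} Let $U_x=\sum_JU_{x,J}(\omega_J)$ be the Hoeffding decomposition. Each $U_{x,J}$ has mean zero in each of its arguments, and $\E U_{x,J}^2\le v_J(x)$. Copies of these components are uncorrelated unless they involve the same set of bank elements. Let $\bar U_x$ be the average of $U_x(\omega_I)$ over all tuples $I$ of distinct indices. Grouping the terms by that set gives
\[
\E(\bar U_x-f(x))^2\le2^q\sum_{J\ne\emptyset}\binom p{|J|}^{-1}v_J(x).
\]

\noindent\textbf{Sampling the pools.} Given the bank, $\ip\alpha{\Phi(x)}$ is an average of $m$ independent variables with mean $\bar U_x$. This adds at most $v_{[q]}(x)/m$ to the variance. It remains to integrate against $\mu$ and to use $a(J)\le\min(|J|\ell,k)$.
\end{proof}

\section{Proof of Theorem \ref{thm:learn}}\label{app:learn}
We need two lemmas. The first shows that the features of a small bank reach only a small part of $\HH_k$, however many of them there are.

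\begin{lemma}[Rank Bound]\label{lem:rank}
Let $k,j\ge1$, $\ell=\lceil k/j\rceil$ and $h\in\mathcal F_j(W)$. There are homogeneous polynomials $R_1,\dots,R_p$ of degree $k-\ell$ such that
\[
P_kh=P_k\sum_{i=1}^p\ip{w_i}x^\ell R_i(x).
\]
Moreover, if $V$ is a subspace of the span of the maxout features, then $\dim P_kV\le p\,d^{k-\ell(k)}$.
\end{lemma}
\begin{proof}
The right-hand sides form a linear space of dimension at most $pd^{k-\ell}$. So we may assume that $h$ depends on at most $j$ projections. Let $E$ be the span of the corresponding $w_i$. Both $h$ and the homogeneous harmonic polynomial $P_kh$ are invariant under the orthogonal group of $E^\perp$. Hence $P_kh$ is a polynomial in $x_E$ and $\|x\|^2$. Write it as $R(x_E)+\|x\|^2R'(x)$, with $R$ and $R'$ homogeneous of degrees $k$ and $k-2$. The second term is annihilated by $P_k$. The first is a form of degree $k$ in at most $j$ of the projections, so each of its monomials has an exponent of at least $\ell$. This proves the first claim.

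The second claim follows with $j=q$, unless $\tau=0$ and $k\not\equiv q\pmod 2$. In that case $P_kh_I$ depends only on
\[
h_I(x)+(-1)^kh_I(-x)=\max_{i\in I}z_i+(-1)^q\min_{i\in I}z_i .
\]
In the identity $\min_{i\in I}z_i=\sum_{\emptyset\ne J\subseteq I}(-1)^{|J|+1}\max_{i\in J}z_i$, the term $J=I$ cancels the maximum above. What remains lies in $\mathcal F_{q-1}(W)$, so we may take $j=q-1$. For $q=2$ it is linear, which covers the case $\ell(k)=\infty$.
\end{proof}

Put $t=\lambda/(N+1)$ and $\mathcal L(\alpha)=\|\ip\alpha\Phi-f\|^2+t\|\alpha\|^2$.

\begin{lemma}[Statistical Error]\label{lem:stat}
If $p\ge d$, $m\ge d\log d$ and $1\le\lambda\le N$, then
\[
\E\,\mathcal L(\hat\alpha)\le\E\min_\alpha\mathcal L(\alpha)+C(\|f\|^2+\sigma^2)/\lambda .
\]
\end{lemma}
\begin{proof}
Condition on $\Phi$, and let $R^2=1+\sup_x\|\Phi(x)\|^2$. Add an independent example $(x,y)$, and let $\alpha^+$ be the ridge solution on all $N+1$ examples. Put $r=y-\ip{\hat\alpha}{\Phi(x)}$ and $r^+=y-\ip{\alpha^+}{\Phi(x)}$. Subtracting the normal equations gives
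\[
\Big(\lambda I+\sum_{n\le N}\Phi(x_n)\Phi(x_n)^\top\Big)(\alpha^+-\hat\alpha)=r^+\Phi(x).
\]
Thus $\|\alpha^+-\hat\alpha\|\le|r^+|\,\|\Phi(x)\|/\lambda$. Since $t\le1$, the triangle inequality yields
\[
r^2+t\|\hat\alpha\|^2\le(1+R^2/\lambda)^2\big((r^+)^2+t\|\alpha^+\|^2\big).
\]
The left side has mean $\sigma^2+\E\mathcal L(\hat\alpha)$. By exchangeability, the mean of the last factor is the expected minimum of the $(N+1)$-example objective, divided by $N+1$. This is at most $\sigma^2+\min\mathcal L$. As $\min\mathcal L\le\|f\|^2$, it remains to show that $\E R^4\le C$.

We have $\psi(z)^2\le C(1+\|z\|^2)$, and the contribution of the offsets has bounded moments. Fix a position $i\in[q]$, and let $n_j$ be the number of pools with index $j$ in that position. Then
\[
\sup_x\sum_s\ip{w_{I_s(i)}}x^2=\|\Lambda W\|_{\rm op}^2,\qquad\Lambda=\operatorname{diag}(\sqrt{n_j}),
\]
where $W$ has rows $w_j$. Given the pools, Chevet's inequality and Gaussian concentration \cite{Vershynin} bound the $L^4$ norm of $\|\Lambda W\|_{\rm op}$ by $C(\|\Lambda\|_F+\sqrt d\,\|\Lambda\|_{\rm op})$. Here $\|\Lambda\|_F^2=m$. For integers $u\ge2em/p$,
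\[
\mathbb P(\max_jn_j>u)\le m\binom mup^{-u}\le m2^{-u}.
\]
Hence $\E\max_jn_j^2\le C(m/p+\log m)^2$, and $\E R^4\le C(1+d/p+d\log m/m)^2\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
Let $V$ be a random subspace whose law is invariant under the orthogonal group, and let $\Pi_k$ be the orthogonal projection onto $P_kV$. The group acts irreducibly on $\HH_k$, so the symmetric operator $\E\Pi_k$ is scalar there. Thus
\begin{equation}\label{eq:schur}
\E\|\Pi_kf\|^2=\frac{\E\dim P_kV}{D_k}\,\|P_kf\|^2 .
\end{equation}
Part (ii) follows from \eqref{eq:schur} and Lemma \ref{lem:rank}, with $V$ the span of the $m$ features.

For part (i), normalize so that $\|f\|^2+\sigma^2=1$. Lemma \ref{lem:stat} gives $\E\|\hat f-f\|^2\le C$, so we may assume that $\eps_+,\eps_-<1$. In particular $0\in\KK$.

\medskip\noindent\textbf{Degrees in $\KK$.} Let $\alpha$ be the sum over $k\in\KK$ of the vectors that Theorem \ref{thm:approx} assigns to $P_kf$. Then $\E\ip\alpha\Phi=P_\KK f$, and \eqref{eq:harm} gives $\E\mathcal L(\alpha)\le\|f-P_\KK f\|^2+C\eps_+$. By Lemma \ref{lem:stat},
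\begin{equation}\label{eq:upper}
\E\|\hat f-f\|^2\le\|f-P_\KK f\|^2+C\eps_+ .
\end{equation}

\noindent\textbf{Degrees outside $\KK$.} Let $V$ be the span of the functions $\ip{\Phi(x_n)}{\Phi(\cdot)}$. It contains $\hat f$, has an invariant law, and has dimension at most $\min\{p^q,m,N\}$. We claim that $\dim P_kV\le C\eps_-D_k$ for all $k\notin\KK$, with one constant $C$.

Let $k_0$ be the first even integer above $\max\KK$, and let $k_1=q\ell(k_0)\ge k_0$. Lemma \ref{lem:rank} proves the claim for the finitely many $k<k_1$. For $k\ge k_1$ we have $D_k\ge cd^{k_1}$, so
\[
\frac{\dim V}{D_k}\le C\min\Big\{\Big(\frac p{d^{\ell(k_0)}}\Big)^q,\frac m{d^{k_0}},\frac N{d^{k_0}}\Big\}\le C\eps_- .
\]

By \eqref{eq:schur}, the function $v=\sum_{k\notin\KK}\Pi_kf$ therefore satisfies $\E\|v\|^2\le C\eps_-$. The function $f-P_\KK f-v$ is orthogonal to $V$, to $P_\KK f$ and to $v$. Hence
\[
\|\hat f-f\|^2=\|\hat f-P_\KK f-v\|^2+\|f-P_\KK f\|^2-\|v\|^2 .
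\]
Comparing with \eqref{eq:upper} gives $\E\|\hat f-P_\KK f-v\|^2\le C(\eps_++\eps_-)$, and part (i) follows.
\end{proof}

\section{Proof of Theorem \ref{thm:trained}}\label{app:trained}
We use Warren's theorem in the following form \cite{Warren,GJ}. If $M\ge n$, then $M$ real polynomials of degree at most $\Delta$ in $n$ variables take at most $(8e\Delta M/n)^n$ sign patterns in $\{-1,0,1\}^M$.

\begin{proof}
Let $\ell=\lceil k/q\rceil\le k-1$ and $D=D_k$. In the given basis, let $\epsilon\in\{\pm1\}^D$ and $v\in\R^D$ be the coordinates of $\sqrt Df$ and $\sqrt DP_kh$. By Lemma \ref{lem:rank}, the entries of $v$ are fixed polynomials of degree at most $\ell+1$ in the entries of $W$ and the coefficients of $R_1,\dots,R_p$. The number of these variables is
\[
n=pd+p\binom{d+k-\ell-1}{k-\ell}\asymp pd^{k-\ell}.
\]
So $\delta=n/D\asymp\eta$. We may assume that $\delta\le1/2$, since otherwise the claim is trivial for large $C$.

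Let $L=\lceil1/\delta\rceil$. Clip each entry of $v$ to $[-1,1]$, round it down to a multiple of $1/L$, and call the result $u$. Clipping does not increase the distance to $\epsilon$, so
\[
\|\epsilon-v\|^2\ge\|\epsilon-u\|^2-4D/L .
\]
The vector $u$ is determined by the signs of the $(2L+1)D$ polynomials $v_i-j/L$, $|j|\le L$. As $W$ and $h$ vary, it therefore takes at most $\exp(Cn\log(1/\delta))$ values.

For fixed $u\ne0$, Hoeffding's inequality gives $\mathbb P(\ip\epsilon u^2>s\|u\|^2)\le2e^{-s/2}$. Also $\|\epsilon-u\|^2\ge D-\ip\epsilon u^2/\|u\|^2$. By a union bound, with probability at least $1-2e^{-n}$, every possible $u$ satisfies $\|\epsilon-u\|^2\ge D-Cn\log(1/\delta)$. On this event $\|f-h\|^2\ge\|\epsilon-v\|^2/D\ge1-C\delta\log(1/\delta)$ for all $W$ and $h$.
\end{proof}

\section{Proof of Theorem \ref{thm:curve}}\label{app:curve}
In this appendix constants may also depend on $\gamma$, $\theta$ and $\sigma$.

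\begin{proof}
\textbf{Reduction to a trace.} Let $\Sigma=m^{-1}\sum_sh_{I_s}\otimes h_{I_s}$, acting on $L^2(\Sph)$. The minimizer of $\mathcal L$ defines the function $f_t=\Sigma(\Sigma+t)^{-1}f$, and $td^k\to1/\theta$. Since $\mathcal L$ is quadratic, $\|\hat f-f_t\|^2\le\mathcal L(\hat\alpha)-\min\mathcal L$. Lemma \ref{lem:stat} thus gives $\E\|\hat f-f_t\|^2\to0$. By invariance, as in \eqref{eq:schur},
\[
\E\|f_t-f\|^2=1-\E\,\mathcal G(\Sigma),\qquad
\mathcal G(\Sigma)=D_k^{-1}\tr\big[P_k\big(I-(I+\Sigma/t)^{-2}\big)\big]\in[0,1].
\]
It suffices to find the limit of $\mathcal G(\Sigma)$ in probability. For positive operators $\Sigma,\Sigma'$ with difference $\Delta$, the resolvent identity gives
\begin{equation}\label{eq:pert}
|\mathcal G(\Sigma)-\mathcal G(\Sigma')|\le C\min\big\{\|\Delta\|_1,\ d^{k/2}\|\Delta\|_F,\ d^k\|\Delta\|_{\rm op},\ d^{-k}\operatorname{rank}\Delta\big\},
\end{equation}
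where $\|\cdot\|_1$ is the trace norm.

Replace $\Sigma$ by its mean over the pools. This is a change with $\E\|\Delta\|_F^2\le C/m=o(d^{-k})$. Next allow repeated indices in a pool, a change with $\E\|\Delta\|_1\le C/p$. Given the bank, $I$ is now uniform on $[p]^q$. The Hoeffding decomposition of the symmetric function $I\mapsto h_I$ turns the operator into
\[
\sum_{j=0}^q\binom qj\Avg_{I\in[p]^j}h_I^{(j)}\otimes h_I^{(j)},
\]
where $h^{(j)}$ is the component of order $j$. The terms with $j<k$ have rank $O(d^{k-1})$ and can be dropped.

\medskip\noindent\textbf{Passage to Gaussian space.} Pad multi-indices with zeros. The Gaussian Hoeffding component of $\psi$ of order $j$ is
\[
\psi_j(z)=\sum_{a\in\{1,2,\dots\}^j}\frac{c_a}{a!}\prod_{i=1}^j\He_{a_i}(z_i).
\]
It is Lipschitz, being a signed sum of conditional expectations of $\psi$. For fixed $x$ the $z_i(x)$ are independent standard Gaussians. Each partial average of $h_I(x)$ over indices is therefore within mean square $O(1/p)$ of the corresponding conditional expectation. Hence $\E\Avg_I\|h_I^{(j)}-\psi_j(z_I)\|^2=O(1/p)$.

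Embed $L^2(\Sph)$ in the space of functions of $X\sim\mathcal N(0,I_d)$ through $x=X/\|X\|$. Let $\mathcal P$ be the projection onto the $k$-th Wiener chaos. Multiplication by $\|X\|^k/(\E\|X\|^{2k})^{1/2}$ maps $\HH_k$ isometrically onto a subspace of that chaos of codimension $o(d^k)$, and moves unit vectors by $o(1)$. Thus $\|P_k-\mathcal P\|_1=o(d^k)$. We may use $\mathcal P$ in place of $P_k$, and \eqref{eq:pert} remains valid.

Put $u_i=w_i/\|w_i\|$, $Z_i=\ip{u_i}X$ and $\rho_{ij}=\ip{u_i}{u_j}$. Then $\E(z_i-Z_i)^2=O(1/d)$. We have $\max_i|\|w_i\|^2/d-1|\to0$ in probability. So the spectral distribution of $\rho$ converges in probability to $\mathrm{MP}_\gamma$, and $\|\rho\|_{\rm op}\le C$ with probability tending to one \cite{BS}.

Fix an integer $M$. Using Wick products in $X$ \cite{Janson}, define for $I\in[p]^j$
\[
v_I=\sum_{a\in[M]^j}\frac{c_a}{a!}\ {:}Z_{I(1)}^{a_1}\cdots Z_{I(j)}^{a_j}{:}\ .
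\]
The quantity $\|\psi_j(Z_I)-v_I\|^2$ is a bounded continuous function of the correlation matrix of $Z_I$. For distinct indices that matrix tends to the identity in probability. It follows that
\[
\lim_{M\to\infty}\limsup_{d\to\infty}\ \E\Avg_I\|h_I^{(j)}-v_I\|^2=0 .
\]
By the trace norm bound in \eqref{eq:pert}, we may replace $h_I^{(j)}$ by $v_I$ and let $M\to\infty$ at the end. Until then, constants may depend on $M$.

Let $U_n$ send the $i$-th basis vector of $\R^p$ to $u_i^{\otimes n}$. Its Gram matrix is the $n$-th Hadamard power of $\rho$, so $\|U_n\|_{\rm op}^2\le\|\rho\|_{\rm op}$ for $n\ge1$ by Schur's inequality. The linear map sending the basis vector indexed by $I$ to one of the Wick products above is a constant times $U_{a_1}\otimes\dots\otimes U_{a_j}$, followed by symmetrization and an isometry. Therefore $\|\Avg_Iv_I\otimes v_I\|_{\rm op}=O(p^{-j})$ with probability tending to one. The terms with $j>k$ can be dropped.

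\medskip\noindent\textbf{The term of order $k$.} Discard the tuples with repeated indices, which changes the operator by $O(1/p)$ in expected trace norm. Let $F$ have columns $v_S$, indexed by the $k$-subsets $S$ of $[p]$. The remaining operator, divided by $t$, is $(\kappa+o(1))FF^*$. We must find the limit of
\begin{equation}\label{eq:trace}
D_k^{-1}\tr\big[F^*\mathcal PF\,\chi(F^*F)\big],\qquad
\chi(u)=\frac{1-(1+\kappa u)^{-2}}u=\frac\kappa{1+\kappa u}+\frac\kappa{(1+\kappa u)^2}.
\end{equation}

Let $\beta_r$ be the sum of $c_a^2/a!$ over $a\in[M]^k$ with $a_1=\dots=a_r=1$. Suppose that $|S\setminus S'|=r$. By Wick's formula, $\ip{v_S}{v_{S'}}$ is a bounded sum over matchings of the factors on the $S$ side with those on the $S'$ side. Every index of $S\setminus S'$ contributes at least one off-diagonal entry of $\rho$. A matching has exactly $r$ such entries only if it pairs $S\setminus S'$ with $S'\setminus S$, all with exponent one, and pairs every common index with itself. These matchings sum to
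\begin{equation}\label{eq:lead}
\beta_r\operatorname{perm}(\rho_{S\setminus S',\,S'\setminus S}).
\end{equation}
The other terms have at least $r+1$ off-diagonal factors, so their mean square is $O(d^{-r-1})$ by H\"older's inequality. There are $O(p^{k+r})$ pairs $(S,S')$ with this value of $r$. The remainders thus form a matrix of expected squared Frobenius norm $O(d^{k-1})$.

Now define
\[
Q_M(\xi)=\sum_{a\in[M]^k}\frac{c_a^2}{a!}\prod_{i:\,a_i=1}\xi_i=\sum_{J\subseteq[k]}\beta_{|J|}\prod_{i\in J}(\xi_i-1).
\]
Let $\rho^{(i)}$ act as $\rho$ on the $i$-th factor of $(\R^p)^{\otimes k}$. Let $\Gamma_M$ be the compression of the positive operator $Q_M(\rho^{(1)},\dots,\rho^{(k)})$ to the normalized symmetric basis tensors indexed by $k$-subsets. Since $\rho-I$ has zero diagonal,
\[
(\Gamma_M)_{SS'}=\sum_{\pi}\beta_{|\{i:\,\pi(i)\ne i\}|}\prod_{i:\,\pi(i)\ne i}\rho_{i\pi(i)},
\]
where $\pi$ runs over the bijections $S\to S'$. This is again \eqref{eq:lead} plus terms with at least $r+1$ off-diagonal factors. Hence $\E\|F^*F-\Gamma_M\|_F^2=O(d^{k-1})$. The projection $\mathcal P$ keeps only $a=(1,\dots,1)$, so the case $M=1$ gives $\E\|F^*\mathcal PF-\Gamma_1\|_F^2=O(d^{k-1})$. By \eqref{eq:coef}, $Q_1(\xi)=B\xi_1\cdots\xi_k$.

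On positive matrices, $\chi$ is bounded in operator norm and Lipschitz in Frobenius norm. So \eqref{eq:trace} differs from $D_k^{-1}\tr[\Gamma_1\chi(\Gamma_M)]$ by a quantity tending to zero in probability. The tensors indexed by $k$-subsets span a subspace of codimension $O(p^{k-1})$ in the space of all symmetric tensors, so we may take the trace over the latter. There the two operators are simultaneously diagonal. Their eigenvalues are the values of $Q_1$ and $Q_M$ at the multisets of $k$ eigenvalues of $\rho$. As $\binom{p+k-1}k/D_k\to\gamma^k$, the limit of \eqref{eq:trace} is
\[
\gamma^k\,\E\big[B\xi_1\cdots\xi_k\,\chi(Q_M(\xi))\big].
\]

\noindent\textbf{Summing the series.} Parseval's identity for the indicators of half-lines gives
\[
\sum_{n\ge1}\frac{\He_{n-1}(u)g(u)\,\He_{n-1}(v)g(v)}{n!}=G(u\wedge v)-G(u)G(v),
\]
and the term $n=1$ is $g(u)g(v)$. The sum of the absolute values is at most $[G(u)(1-G(u))G(v)(1-G(v))]^{1/2}$, which is integrable. Substituting \eqref{eq:coef} into the definition of $Q_M$ therefore shows that $Q_M\to Q$ uniformly on compact sets. Finally $Q>0$ on $[0,\infty)^k$. Indeed, for $a=(2,\dots,2)$ and even $k$ the integrand in \eqref{eq:coef} is positive away from zero. For odd $k<q$ the integral is positive because $G$ is increasing. For odd $k=q$, the multi-index $(3,\dots,3)$ is active by the proof of Lemma \ref{lem:active}. Letting $M\to\infty$ completes the proof.
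\end{proof}

\end{document}
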